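# Pooling Data from Similar Dynamical Systems Selects Their Fastest Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider weighted least squares identification of a linear system from its own trajectories and those of a similar auxiliary system, and ask which model it returns when the trajectories are long. For unstable dynamics, we show that the two systems are not averaged. For almost every pair with $n$ states, if the systems have at most $n$ unstable modes in total, the limit contains all of them. If they have more, the state matrix estimate keeps the fastest modes, and the input matrix estimate diverges at the rate of the $(n+1)$-st. An arbitrarily small model difference can therefore cause an error of constant or unbounded size. We also determine, for every true system and up to constants, how the worst-case amplification of the model difference grows with the trajectory length. It stays bounded exactly when the true state matrix is strictly stable or similar to an orthogonal matrix.

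**Index Terms.** System identification, transfer learning, unstable systems

## I. Introduction

Experiments on a system of interest are often expensive, while data from a simulator or from another unit of the same design are cheap. A simple way to use both sources is to fit one model to all the data, giving the second source a smaller weight. One expects the result to lie between the two systems, and hence to be accurate when they are close.

Least squares is well understood for data from one system. A single trajectory suffices for marginally stable systems [2] and for regular unstable systems [3], [4]. Once the number of trajectories is of the order of the dimension, no spectral condition is needed, and longer trajectories reduce the error [5].

Xin, Ye, Chiu and Sundaram [1] analyze weighted least squares with an auxiliary system. Their bounds add an error due to noise and an error due to model difference. The latter is the distance between the models times a factor that grows with the trajectory length unless the dynamics are strictly stable. The federated bound in [6] has a factor of the same order. For non-explosive systems, the misspecification bound in [7] involves the square root of a condition number. Other ways of using related systems are proposed in [8], [9]. These works do not identify the limit of the pooled estimate on long unstable trajectories, or show how large the factor must be.

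The closest observations come from statistics and econometrics. A matrix-weighted average can lie far from the quantities being averaged [10]. Robertson and Symons [11] and Pesaran and Smith [12] found that, in a heterogeneous panel of scalar dynamic regressions, the pooled autoregressive coefficient is driven to one as the regressor approaches a unit root. The bias for stationary vector autoregressions is studied in [13]. We find that a general selection rule lies behind effects of this kind. Our contributions are as follows.

- We show that the estimate copies the modes of both systems, starting from the fastest, until the systems conflict. The growth rate at the first conflict decides between convergence and exponential divergence. This needs no genericity assumption, and one trajectory per system suffices for regular systems.
- We give a finite sample bound whose factor is at most of the order of the square root of the one in [1, Proposition 1]. We prove that its dependence on the trajectory length is sharp for every true system that is not strictly stable.

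To our knowledge, the selection rule, the divergence exponent and the matching bounds are new. Sections II and III fix the notation and the problem. Section IV states the results, Section V gives examples, and Section VI concludes. The proofs are in the appendix.

## II. Mathematical Notation and Terminology

A prime denotes transposition. The spectral norm, Frobenius norm and spectral radius are $\|\cdot\|$, $\|\cdot\|_F$ and $\rho(\cdot)$. An eigenvalue is *stable* if its modulus is less than one and *unstable* if it is greater than one. A matrix is *regular* if every unstable eigenvalue has geometric multiplicity one. We write $V(A,r)$ for the real invariant subspace of $A$ belonging to the eigenvalues of modulus at least $r$.

The letters $c,C$ denote positive constants that do not depend on the trajectory lengths and may change between occurrences. The relation $\asymp$ means two-sided bounds with such constants, in the semidefinite order for matrices. Limits of random quantities are in probability.

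## III. Problem Formulation and Algorithm

As in [1], the true and auxiliary systems are
$$\bar x_{t+1}=\bar A\bar x_t+\bar B\bar u_t+\bar w_t,\qquad \hat x_{t+1}=\hat A\hat x_t+\hat B\hat u_t+\hat w_t,$$
with $n$ states and $p\ge1$ inputs. Put $d=n+p$, $\Theta=[\bar A\ \bar B]$, $\hat\Theta=[\hat A\ \hat B]$ and $\delta_\Theta=[\delta_A\ \delta_B]=\hat\Theta-\Theta$. We observe $N_r$ rollouts of length $T_r$ from the true system and $N_p$ rollouts of length $T_p$ from the auxiliary system.

**Assumption 1.** All initial states, inputs and noises are independent standard Gaussian vectors.

**Assumption 2.** Each system either has a regular state matrix or is observed in at least $d+2$ rollouts.

Both assumptions hold throughout. Some condition like Assumption 2 is needed even without a model difference [4].

Let the columns of $\bar Z$ be the state-input pairs of the true system, and let $\bar X$ and $\bar W$ contain the corresponding next states and noises. Define $\hat Z,\hat X,\hat W$ likewise. For a deterministic weight $q\in(0,1]$, set $\bar M=\bar Z\bar Z'$, $\hat M=\hat Z\hat Z'$ and $M=\bar M+q\hat M$. (Larger weights amount to exchanging the systems.) The unregularized estimate of [1] is
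$$\Theta_{WLS}=[A_{WLS}\ B_{WLS}]=(\bar X\bar Z'+q\hat X\hat Z')M^{-1}.$$
Its error is $\Theta_{WLS}-\Theta=\mathcal N+\mathcal D$, where
$$\mathcal N=(\bar W\bar Z'+q\hat W\hat Z')M^{-1},\qquad \mathcal D=[\mathcal D_A\ \mathcal D_B]=q\delta_\Theta\hat MM^{-1}.$$
We will use the Gramian
$$\bar\Gamma=\sum_{t<T_r}\mathbb E[\bar x_t\bar x_t']=\sum_{i<T_r}\bar A^i\bar R_i\bar A^{i\prime},\qquad \bar R_i=(T_r-i)I+(T_r-1-i)\bar B\bar B', \tag{1}$$
and its counterpart $\hat\Gamma$. With $H=N_r\bar\Gamma+qN_p\hat\Gamma$ and $m=N_rT_r+qN_pT_p$, we have $\mathbb EM=\operatorname{diag}(H,mI_p)\succeq mI_d$.

## IV. Analysis of the System Identification Error

### A. The Limit for Long Trajectories

In this subsection the two systems and $N_r,N_p$ are fixed, $T_r=T\to\infty$, and $T_p/T\to\beta\in(0,\infty)$. The weight may depend on $T$, provided that $\log q=o(T)$.

The *growth rate* of an eigenvalue $\lambda$ of $\bar A$ is $|\lambda|$, and that of an eigenvalue $\mu$ of $\hat A$ is $|\mu|^\beta$. For $r>0$, put
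$$\bar V_r=V(\bar A,r),\qquad \hat V_r=V(\hat A,r^{1/\beta}),\qquad V_r=\bar V_r+\hat V_r .$$

**Definition 1.** The systems *conflict at level $r$* if $\delta_Av\ne0$ for some $v\in\bar V_r\cap\hat V_r$. Let $r_*$ be the largest such level, or zero if there is none. For $r>r_*$, let $A_r:V_r\to V_r$ be the linear map that equals $\bar A$ on $\bar V_r$ and $\hat A$ on $\hat V_r$.

Let $\bar\Pi$ be the orthogonal projector onto $\bar V_1^\perp$. The matrices $\bar\Pi\bar A^i$ decay geometrically, so $\bar P=\lim_t\bar\Pi\,\mathbb E[\bar x_t\bar x_t']\,\bar\Pi$ exists. Define $\hat\Pi$ and $\hat P$ likewise.

**Theorem 1.**

(a) *For every $r>\max(1,r_*)$ and $v\in V_r$, we have $A_{WLS}v\to A_rv$.*

(b) *If $r_*>1$, then $T^{-1}\log\|B_{WLS}\|\to\log r_*$.*

(c) *Suppose that $r_*<1$ and $q$ is constant, and put $\bar q=q\beta N_p/N_r$. Then $\Theta_{WLS}\to[A_\star\ B_\star]$, where $B_\star=(\bar B+\bar q\hat B)/(1+\bar q)$ and $A_\star$ is the unique minimizer of*
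$$\operatorname{tr}\big[(A-\bar A)\bar P(A-\bar A)'+\bar q(A-\hat A)\hat P(A-\hat A)'\big]$$
*among the matrices $A$ that equal $\bar A$ on $\bar V_1$ and $\hat A$ on $\hat V_1$.*

For a typical pair of systems, $r_*$ is found by counting dimensions.

**Corollary 1.** *Let $\nu_1\ge\dots\ge\nu_{2n}$ be the growth rates of the eigenvalues of both systems. For Lebesgue almost every $(\bar A,\hat A)$, we have $r_*=\nu_{n+1}\neq1$, and the following hold.*

1. *If $\nu_{n+1}<1$ and $q$ is constant, the estimate converges, and every unstable eigenpair of either system is an eigenpair of $A_\star$.*
2. *If $\nu_{n+1}>1$, then $\|B_{WLS}\|^{1/T}\to\nu_{n+1}$.*
3. *If $\nu_n>\max(1,\nu_{n+1})$, then $A_{WLS}$ converges to the matrix whose eigenpairs are the $n$ fastest of the $2n$ eigenpairs.*

The next consequence requires no genericity.

**Corollary 2.** *Suppose that $\rho(\bar A)>1$. There is $c>0$, depending only on $\bar A$ and $\beta$, with the following property. If $\|\delta_A\|\le c$ and $\delta_A$ is not identically zero on the unstable subspace of $\bar A$, then*
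$$\mathbb P\big(\|\Theta_{WLS}-\Theta\|\ge c\big)\to1 .$$

**Remark 1. Interpretation of Theorem 1.**

*Competition between modes:* The model has room for $n$ modes, and the data contain $2n$. Fitting a fast mode exactly is worth a large error on a slower one. Two nearly parallel eigenvectors still take up two dimensions. Thus, for nearby generic systems with $\beta=1$ and at most $n/2$ unstable modes each, every unstable mode appears twice in the limit. With more than $n/2$, the estimate diverges.

*The role of the weight:* Parts (a) and (b) do not involve $q$. The choice $q=T^{-1/2}$, which [1] shows to be effective for strictly stable systems, has no effect on them. Neither does any other subexponential decay.

*The source of the error:* Lemma 3, applied to each system alone, shows that the average of the two separate least squares estimates has error at most $\|\delta_\Theta\|+O_P(T^{-1/2})$. The failure is therefore caused by pooling the data.

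### B. Sharp Finite Sample Bounds

We now quantify how similar the systems must be at a given trajectory length.

**Theorem 2.** *Let $N_r,N_p\ge d+2$ and $\delta\in(0,1)$. There is a constant $C$, depending only on $n,p,\delta$, such that for any two systems and any $T_r,T_p,q$, with probability at least $1-\delta$,*
$$\|\Theta_{WLS}-\Theta\|\le\underbrace{\frac{C}{\sqrt m}}_{\text{noise}}+\underbrace{C\|\delta_\Theta\|\left(1+\sqrt{\frac{N_r\|\bar\Gamma\|}{\lambda_{\min}(H)}}+\frac{\sqrt{N_r\|\bar\Gamma\|}}{m}\right)}_{\text{model difference}} .$$

For the rest of this subsection, fix the true system and $N_r,N_p\ge d+2$, and let $T_r=T_p=T$. Define
$$\Lambda_T=\begin{cases}\sqrt{\|\bar\Gamma\|/T}&\text{if $\bar A$ has a stable eigenvalue,}\\ \sqrt{\|\bar\Gamma\|}\,/\,T&\text{otherwise.}\end{cases}$$
In the second case $\bar\Gamma\succeq cT^2I$ by Lemma 1. In both cases, Theorem 2 bounds the error by $C(T^{-1/2}+\|\delta_\Theta\|\Lambda_T)$, uniformly over auxiliary systems and weights. The factor $\Lambda_T$ cannot be improved.

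**Theorem 3.** *Let $\rho(\bar A)\ge1$ and $\delta\in(0,1)$. There are $c,K>0$ such that the following holds whenever $T\ge K$ and $K/\Lambda_T\le\epsilon\le1$. There is an auxiliary system with $\|\delta_\Theta\|\le\epsilon$ such that, for each $q\in[e^{-c\epsilon T},1]$, with probability at least $1-\delta$,*
$$\|\Theta_{WLS}-\Theta\|\ge c\,\epsilon\,\Lambda_T .$$

**Corollary 3.** *Fix $q$. As $T\to\infty$, the estimate is consistent along every sequence of auxiliary systems with $\|\delta_\Theta\|\to0$ if and only if $\rho(\bar A)<1$ or $\bar A$ is similar to an orthogonal matrix.*

**Remark 2. Interpretation of Theorems 2 and 3.** Let $\rho=\rho(\bar A)$, and let $k$ be the size of the largest Jordan block whose eigenvalue has modulus $\rho$. Lemma 1 gives the following orders.

| | $\Lambda_T$, some stable eigenvalue | $\Lambda_T$, no stable eigenvalue | Factor in [1, Prop. 1] |
|---|---|---|---|
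| $\rho<1$ | $1$ | not applicable | $1$ |
| $\rho=1$ | $T^{k-1/2}$ | $T^{k-1}$ | $T^{2k-1}$ |
| $\rho>1$ | $T^{k-3/2}\rho^T$ | $T^{k-2}\rho^T$ | $T^{2k-3}\rho^{2T}$ |

Adding a stable mode to a system that has none makes the worst case larger by a factor $\sqrt T$. If only a bound $\epsilon$ on the model difference is known, rollouts should be restarted while $\epsilon\Lambda_T$ is still small. This means $T\ll\epsilon^{-2}$ for an integrator with a stable mode, $T\ll\epsilon^{-1}$ for a double integrator, and $T=O(\log(1/\epsilon))$ for an unstable system.

The auxiliary system in Theorem 3 may depend on $T$, and it is unstable even when $\rho=1$. The bounds in [1] also keep some advantages: they allow sub-Gaussian signals and any number of rollouts, and they depend logarithmically on $1/\delta$, whereas our constant is polynomial in $d/\delta$.

## V. Examples to Illustrate Various Scenarios

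Both examples have $T_r=T_p=T$. All values come from closed formulas.

### A. Scenario 1: A Mode Is Duplicated

Let $a=(\cos\theta,\sin\theta)'$ and $b=(\cos\theta,-\sin\theta)'$ with $0<\theta<\pi/2$. Take $\bar A=\rho aa'$, $\hat A=\rho bb'$, $\bar B=\hat B=0$ and $q=1$. Both systems have eigenvalues $\rho$ and $0$, and $\|\delta_\Theta\|=\rho\sin2\theta$. For $\rho\ge1$, Theorem 1(c) gives $A_{WLS}\to\rho I$, however small $\theta$ is.

More rollouts do not remove the effect. Here $\bar\Gamma=T(I+\gamma aa')$ and $\hat\Gamma=T(I+\gamma bb')$, with $\gamma=\sum_{i=1}^{T-1}(1-i/T)\rho^{2i}$. For fixed $T$ and $N_r=N_p\to\infty$, the law of large numbers gives
$$A_{WLS}\to\rho(1+\gamma)\operatorname{diag}\left(\frac{\cos^2\theta}{1+\gamma\cos^2\theta},\ \frac{\sin^2\theta}{1+\gamma\sin^2\theta}\right).$$
For $\rho=1.05$ and $\sin\theta=0.01$, the model difference is about $0.021$. The second eigenvalue, which is zero in both systems, is estimated as follows.

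| $T$ | 20 | 60 | 100 | 140 |
|---|---|---|---|---|
| Second eigenvalue | 0.002 | 0.059 | 0.677 | 1.034 |

For $\rho=1$ we have $\gamma=(T-1)/2$. Choosing $\sin^2\theta=1/\gamma$ makes the second eigenvalue exceed $1/2$ at a model difference of order $T^{-1/2}$. Amplification by $\sqrt T$ thus occurs even when both systems are marginally stable.

### B. Scenario 2: A Shared Mode Is Erased

For $\epsilon,\eta>0$, let
$$\bar A=\begin{bmatrix}3&0\\0&2\end{bmatrix},\qquad \hat A=\begin{bmatrix}3+\epsilon&0\\(1+\epsilon)\eta&2\end{bmatrix}.$$
The fast eigenvectors are $(1,0)'$ and $(1,\eta)'$, and $r_*=2$. By Theorem 1,
$$A_{WLS}\to\begin{bmatrix}3&\epsilon/\eta\\0&3+\epsilon\end{bmatrix},\qquad \|B_{WLS}\|^{1/T}\to2 .$$
The one eigenpair on which the systems agree exactly is lost. With $\eta=\epsilon^2$, the limiting error in the state matrix grows like $1/\epsilon$ as the systems approach each other.

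## VI. Conclusion

On long trajectories, weighted least squares selects the fastest modes of the true and auxiliary systems. We obtained its limit when the systems conflict only on stable modes, and its divergence exponent when they conflict on unstable ones. We also found the sharp worst-case amplification of the model difference. Two cases are described only in part by Theorem 1: the boundary $r_*=1$, and the behavior of $A_{WLS}$ outside the selected subspace when $r_*>1$. Extending the results to non-Gaussian signals is another open direction.

## Appendix

Constants may depend on the failure probability $\delta$. Each proof uses a bounded number of high-probability events, which we combine by union bounds without further comment.

### A. Intermediate Results

**Lemma 1.** *Let $x_{t+1}=Ax_t+e_t$ in $\mathbb R^n$, where $x_0$ and the i.i.d. vectors $e_t$ are independent and centered, with positive definite covariances. Put $\Sigma_t=\mathbb E[x_tx_t']$ and $\Gamma=\sum_{t<T}\Sigma_t$. Let $v\in V(A,r)$ and $\ell\perp V(A,r)$ have norm at most one.*

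1. *If $r>1$, then $\Gamma\succeq cT^{-2n}r^{2T}vv'$ and $\ell'\Gamma\ell\le CT^{2n}s^{2T}$, where $s$ is the maximum of $1$ and the eigenvalue moduli below $r$.*
2. *If $r=1$, then $\Gamma\succeq cT^2vv'$ and $\ell'\Gamma\ell\le CT$.*
3. *With $\rho,k$ defined for $A$ as in Remark 2, $\|\Gamma\|$ has order $T$, $T^{2k}$ or $T^{2k-2}\rho^{2T}$ according as $\rho<1$, $\rho=1$ or $\rho>1$.*
4. *If $\rho\le1$, then $\Sigma_{2t}\preceq C\Sigma_t$ for $t\ge1$.*

*Proof.* In a Jordan basis, $\Sigma_t$ is comparable to the block diagonal matrix with blocks $S_t=\sum_{i\le t}J^iJ^{i*}$, where $*$ is the conjugate transpose. Consider a block $J$ with eigenvalue $\lambda$ and size $j$.

If $|\lambda|<1$, then $S_t\asymp I$. If $|\lambda|>1$, factoring out $J^T$ gives $\sum_{t<T}S_t\asymp J^TJ^{T*}$, and $\|J^{\pm T}\|\asymp T^{j-1}|\lambda|^{\pm T}$.

If $|\lambda|=1$, a diagonal unitary change of basis reduces the calculation to $\lambda=1$. The entries of $J^i$ are then binomial coefficients. With $D_t=\operatorname{diag}(t^{j-1/2},\dots,t^{1/2})$, Riemann sums show that $D_t^{-1}S_tD_t^{-1}$ converges to the Gram matrix of $s^{j-1}/(j-1)!,\dots,1$ in $L^2[0,1]$. This matrix is positive definite, so $S_t\asymp D_t^2$ and $\sum_{t<T}S_t\asymp TD_T^2$.

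All four claims follow block by block. ∎

The next lemma is of a standard type. Part (b) is a Gaussian counterpart of the many-trajectory estimates in [5]. Part (c) combines the classical normalization of explosive processes [14] with a small-ball argument in the spirit of [2].

**Lemma 2.** *Each of the following holds with probability at least $1-\delta$, and likewise for $\hat M$.*

(a) *$\bar M\preceq(d/\delta)\,\mathbb E\bar M$.*

(b) *If $N_r\ge d+2$, then $\bar M\succeq\frac{\delta}{d(d+2)}\mathbb E\bar M$.*

(c) *If $\bar A$ is regular, $N_r$ is fixed and $T_r$ is large enough, then $\bar M\succeq c\,\mathbb E\bar M$, where $c$ may depend on the system.*

*Proof.* We drop bars and the subscript $r$. Part (a) is Markov's inequality for $\operatorname{tr}[(\mathbb EM)^{-1}M]$.

(b) Write $M=\sum_tM_t$, where $M_t$ collects the samples at time $t$. This is a Wishart matrix with $N$ degrees of freedom and some covariance $\Psi_t\succ0$. Hence $\mathbb EM_t^{-1}=\Psi_t^{-1}/(N-d-1)$ [15]. Put $\Psi=\sum_t\Psi_t$. Summing the positive semidefinite matrices
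$$\begin{bmatrix}M_t&\Psi_t\\ \Psi_t&\Psi_tM_t^{-1}\Psi_t\end{bmatrix}$$
and taking a Schur complement gives $\Psi M^{-1}\Psi\preceq\sum_t\Psi_tM_t^{-1}\Psi_t$. Since $\mathbb EM=N\Psi$, we obtain
$$\mathbb E\operatorname{tr}[M^{-1}\mathbb EM]\le dN/(N-d-1)\le d(d+2).$$
Markov's inequality proves (b).

(c) It suffices to treat one rollout. The state-input pairs satisfy $z_{t+1}=Fz_t+\omega_{t+1}$ and $z_0=\omega_0$, where $F=\left[\begin{smallmatrix}A&B\\0&0\end{smallmatrix}\right]$ is regular and the $\omega_t$ are i.i.d. standard Gaussian. Let $\Pi$ be the spectral projector for the unstable eigenvalues of $F$. Put $z_t^+=\Pi z_t$ and $y_t=z_t-z_t^+$. For a sequence $z$, write $|a|_z^2=\sum_{t<T}(a'z_t)^2$. All $O_P(1)$ factors below are uniform in $a$.

*The unstable part.* The vectors $\zeta_t=F^{-t}z_t^+$, with the inverse taken on $\operatorname{ran}\Pi$, converge almost surely to a nondegenerate Gaussian vector $\zeta$ in that space. Let $\chi$ be the characteristic polynomial of $F$ on $\ker\Pi$. It is invertible when evaluated at $F$ on $\operatorname{ran}\Pi$. By regularity, the vectors $F^j\chi(F)\zeta$, $0\le j<\operatorname{rank}\Pi$, therefore form a basis of $\operatorname{ran}\Pi$ almost surely.

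Take $t=T-d$. Since $F^iz_t=z_{t+i}+O_P(1)$ for $i<d$,
$$|a'F^tF^j\chi(F)\zeta_t|=|a'F^j\chi(F)z_t|\le C|a|_z+O_P(1)\|a\| .$$
Also $\|a\|\le O_P(1)|a|_z$, because $z_0,\dots,z_{d-1}$ almost surely form a basis. Thus $\|a'F^t\Pi\|\le O_P(1)|a|_z$, and
$$\mathbb E|a|_{z^+}^2=\sum_{i<T}(T-i)\|a'F^i\Pi\|^2\le C\|a'F^t\Pi\|^2\le O_P(1)|a|_z^2 .$$
The argument of (a) now gives $|a|_{z^+}\le O_P(1)|a|_z$, and hence $|a|_y\le O_P(1)|a|_z$. It remains to prove $\mathbb E|a|_y^2\le O_P(1)|a|_y^2$.

*The remaining part.* Identify $\ker\Pi$ with $\mathbb R^l$. Let $\Sigma_t=\mathbb E[y_ty_t']$, which is nondecreasing, and let $h=\lfloor T/(l+1)\rfloor$. Lemma 1 gives $\Sigma_T\preceq C\Sigma_{h-1}$. For $h\le s<2h$, put
$$Y_s=\Sigma_{h-1}^{-1/2}\,[\,y_s\ \ y_{s+h}\ \cdots\ y_{s+(l-1)h}\,].$$
Given the history up to $h$ steps earlier, each column is Gaussian with identity covariance. Its distance from the span of the preceding columns is thus at least $\eta$ with probability at least $1-\eta$. Hence $|\det Y_s|\ge\eta^l$ with probability at least $1-l\eta$.

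Since $\mathbb E\|Y_s\|^2\le C$, there is $c$ such that $Y_sY_s'\succeq cI$ fails with probability at most $\delta/2$. By Markov's inequality, it holds for at least half of the indices $s$ with probability at least $1-\delta$. Different indices use disjoint times, so on this event
$$\sum_{t<T}y_ty_t'\succeq \tfrac12ch\,\Sigma_{h-1}\succeq c'\sum_{t<T}\Sigma_t .\qquad∎$$

By Lemma 2, we may work on the event
$$C^{-1}\mathbb E\bar M\preceq\bar M\preceq C\,\mathbb E\bar M,\qquad C^{-1}\mathbb E\hat M\preceq\hat M\preceq C\,\mathbb E\hat M. \tag{2}$$
On this event, the same comparison holds for $M$. When $N_r,N_p\ge d+2$, the constant depends only on $d$ and $\delta$. The constants in the next three lemmas depend on the systems only through (2) and, in Lemma 5, through $\|\bar B\|$ and $\|\hat B\|$.

**Lemma 3.** *With probability at least $1-\delta$, $\|\mathcal N\|\le C/\sqrt m$.*

*Proof.* Orthogonality of martingale differences and $q^2\le q$ give
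$$\mathbb E\|(\bar W\bar Z'+q\hat W\hat Z')(\mathbb EM)^{-1/2}\|_F^2\le nd .$$
Combine Markov's inequality, (2) and $\mathbb EM\succeq mI$. ∎

**Lemma 4.** *For $a,f\in\mathbb R^n$, define*
$$\Phi_a(f)=N_rf'\bar\Gamma f+qN_p(f-\delta_A'a)'\hat\Gamma(f-\delta_A'a).$$
*On the event (2), for all $a$ and $f$,*
$$\Phi_a(\mathcal D_A'a)+\|\mathcal D_B'a\|^2\le C\big(\Phi_a(f)+N_pT_p\|\delta_B'a\|^2\big).$$

*Proof.* The vector $\mathcal D'a$ minimizes $h'\bar Mh+q(h-\delta_\Theta'a)'\hat M(h-\delta_\Theta'a)$ over $h\in\mathbb R^d$. Compare it with $h=(f',0)'$ and apply (2) to both values. ∎

**Lemma 5.** *Suppose that $\bar\Gamma\succeq L^2vv'$ and $q^2\hat\Gamma\succeq L^2vv'$ for a deterministic vector $v$ and some $L>0$. With probability at least $1-\delta$,*
$$\|\mathcal D_B\|\ge cL\|\delta_Av\|/m-\|\delta_B\| .$$

*Proof.* Let $\bar Y,\hat Y$ be the state rows and $\bar U,\hat U$ the input rows of $\bar Z,\hat Z$. Put $Y=[\bar Y\ \sqrt q\hat Y]$ and $U=[\bar U\ \sqrt q\hat U]$, and let $\Pi_Y$ be the orthogonal projector onto $\ker Y$. Eliminating $\mathcal D_A$ from $\mathcal DM=q\delta_\Theta\hat M$ gives
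$$\mathcal D_B\,U\Pi_YU'=R+\delta_B[0\ \sqrt q\hat U]\Pi_YU',$$
where
$$R=-F\bar Y\bar U'+q(\delta_A-F)\hat Y\hat U',\qquad F=q\delta_A\hat Y\hat Y'(YY')^{-1}.$$
Thus $\|R\|\le(\|\mathcal D_B\|+\|\delta_B\|)\|U\|^2$, and $\|U\|^2\le Cm$ on (2).

Condition on all the states. This is the same as conditioning on the initial states and the vectors $Bu_t+w_t$ of both systems. The matrix $F$ is then fixed, and the inputs are independent Gaussians with covariance $(I+\bar B'\bar B)^{-1}$ or $(I+\hat B'\hat B)^{-1}$.

Choose a unit vector $a$ with $a'\delta_Av=\|\delta_Av\|$. The first entry of $a'R$ is conditionally Gaussian with variance
$$\sigma^2\ge c\big(\|a'F\bar Y\|^2+q^2\|a'(\delta_A-F)\hat Y\|^2\big).$$
Whatever its mean, its modulus is at least $\eta\sigma$ with probability at least $1-\eta$. On (2),
$$\sigma^2\ge cL^2\big(|a'Fv|^2+|a'(\delta_A-F)v|^2\big)\ge \tfrac12cL^2\|\delta_Av\|^2 .$$
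Intersecting these events proves the lemma. ∎

### B. Proof of Theorem 1

By Lemma 3, $\mathcal N\to0$, so only $\mathcal D$ needs to be studied.

*(a)* Extend $A_r$ to a matrix $A_0$ on $\mathbb R^n$. Fix $a$ and take $f=(A_0-\bar A)'a$. Then $f\perp\bar V_r$ and $f-\delta_A'a=(A_0-\hat A)'a\perp\hat V_r$. Let $s<r$ be the maximum of $1$ and all growth rates below $r$. With $e=\mathcal D_A'a$, Lemmas 1 and 4 give, on (2),
$$\Phi_a(e)+\|\mathcal D_B'a\|^2\le s^{2T}\exp(o(T)). \tag{3}$$
Let $\bar v\in\bar V_r$ and $\hat v\in\hat V_r$ be fixed. Lemma 1 and $\log q=o(T)$ also give
$$\Phi_a(e)\ge r^{2T}\exp(-o(T))\big(|a'\mathcal D_A\bar v|^2+|a'(\mathcal D_A-\delta_A)\hat v|^2\big).$$
Since $s<r$, both terms in parentheses tend to zero. Letting $a$ run over a basis yields $A_{WLS}\bar v\to\bar A\bar v$ and $A_{WLS}\hat v\to\hat A\hat v$.

*(b)* The subspaces $\bar V_r,\hat V_r$ change only at growth rates, so $r_*$ is a growth rate. For $r$ slightly above $r_*$, we have $s=r_*$. Then (3) gives $\|\mathcal D_B\|\le r_*^T\exp(o(T))$.

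For the lower bound, choose a unit vector $v\in\bar V_{r_*}\cap\hat V_{r_*}$ with $\delta_Av\ne0$. By Lemma 1, Lemma 5 applies with $L=r_*^T\exp(-o(T))$. Since $m=O(T)$, the exponents match.

*(c)* The feasible set is nonempty because $r_*<1$. The objective is strictly convex on it because $\bar P\succeq\bar\Pi$. Its optimality condition is
$$\big[(\bar A-A_\star)\bar P+\bar q(\hat A-A_\star)\hat P\big]a=0\qquad\text{for all }a\perp V_1. \tag{4}$$
Feasibility gives $\bar A-A_\star=(\bar A-A_\star)\bar\Pi$ and $\hat A-A_\star=(\hat A-A_\star)\hat\Pi$. With $\Theta_\star=[A_\star\ B_\star]$, we have
$$\Theta+\mathcal D-\Theta_\star=\Xi M^{-1},\qquad \Xi=(\Theta-\Theta_\star)\bar M+q(\hat\Theta-\Theta_\star)\hat M .$$
On (2), $\|\Xi M^{-1}\|\le CT^{-1/2}\|\Xi(\mathbb EM)^{-1/2}\|$. By considering the columns of $\sqrt T(\mathbb EM)^{-1/2}$, it suffices to prove $\Xi h_T=o_P(T)$ for every deterministic sequence with $h_T'(\mathbb EM)h_T\le T$. Such a sequence is bounded.

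*Variance.* Let $\omega$ be the standard Gaussian vector that generates one rollout, with state-input pairs $z_t$. Up to the weight, this rollout contributes $(S_1\omega)'(S_2\omega)$ to a given entry of $\Xi h_T$. Here $S_2\omega=(h_T'z_t)_t$, so $\|S_2\|_F^2=O(T)$. The sequence $S_1\omega$ is one coordinate of $((\Theta-\Theta_\star)z_t)_t$, or of its auxiliary counterpart. Because $\bar\Pi\bar A^i$ and $\hat\Pi\hat A^i$ decay geometrically, $S_1$ is a convolution with a summable kernel, and $\|S_1\|=O(1)$. The variance is therefore at most $2\|S_1'S_2\|_F^2=O(T)$.

*Mean.* The input block of $\mathbb E\Xi$ is $N_rT(\bar B-B_\star)+qN_pT_p(\hat B-B_\star)=o(T)$. Its state block is
$$N_r(\bar A-A_\star)\bar\Pi\bar\Gamma+qN_p(\hat A-A_\star)\hat\Pi\hat\Gamma .$$
Split the state part of $h_T$ as $a_T+b_T$, with $a_T\perp V_1$ and $b_T\in V_1$. We have $\bar\Pi\bar\Gamma a_T=T\bar Pa_T+o(T)$ and $\hat\Pi\hat\Gamma a_T=T_p\hat Pa_T+o(T)$. By (4), the contribution of $a_T$ is $o(T)$.

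Lemma 1 gives $b_T'v=O(T^{-1/2})$ for every fixed $v$ in $\bar V_1$ or $\hat V_1$, so $b_T\to0$. It also gives $\|\bar\Gamma^{1/2}a_T\|=O(\sqrt T)$, and hence $\|\bar\Gamma^{1/2}b_T\|=O(\sqrt T)$. Split the sum (1) at a fixed index $j$ and apply the Cauchy–Schwarz inequality to the tail. For some $\gamma<1$,
$$\|\bar\Pi\bar\Gamma b_T\|\le C_jT\|b_T\|+\Big(\sum_{j\le i<T}\|\bar\Pi\bar A^i\bar R_i^{1/2}\|^2\Big)^{1/2}\|\bar\Gamma^{1/2}b_T\|\le o(T)+C\gamma^jT .$$
Since $j$ is arbitrary, $\bar\Pi\bar\Gamma b_T=o(T)$. The same argument applies to $\hat\Pi\hat\Gamma b_T$. ∎

### C. Proofs of Corollaries 1 and 2

*Corollary 1.* For almost every pair, $\delta_A$ is invertible, and both matrices have simple nonzero eigenvalues off the unit circle. Moreover, almost every pair satisfies $\bar V_r\cap\hat V_r=\{0\}$ whenever the two dimensions sum to at most $n$. To see this, conjugate $\hat A$ by a uniformly random orthogonal matrix. This preserves Lebesgue measure and almost surely puts the finitely many subspaces $\hat V_r$ in general position, so Fubini's theorem applies.

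For such pairs, a conflict occurs exactly when $\dim\bar V_r+\dim\hat V_r>n$, that is, when $r\le\nu_{n+1}$. Claims 1 and 2 follow from Theorem 1(c) and (b). Claim 3 follows from part (a) with $r=\nu_n$, for which $V_r=\mathbb R^n$. ∎

*Corollary 2.* Let $\bar A$ have $j$ unstable eigenvalues. Choose $r>1$ such that $r$ and $r^{1/\beta}$ are both below all their moduli. Choose $c$ so that every matrix within $2c$ of $\bar A$ has exactly $j$ eigenvalues of modulus at least $r$, and exactly $j$ of modulus at least $r^{1/\beta}$.

If $r_*>1$, the claim follows from Theorem 1(b). Otherwise there is no conflict at level $r$. The $j$-dimensional spaces $\bar V_r$ and $\hat V_r$ must then differ, since $\delta_A$ does not vanish on $\bar V_r$. Hence $\dim V_r>j$.

Let $\tilde A$ equal $A_r$ on $V_r$ and $A_{WLS}$ on $V_r^\perp$. It has more than $j$ eigenvalues of modulus at least $\min(r,r^{1/\beta})$, so $\|\tilde A-\bar A\|>2c$. By Theorem 1(a), $\tilde A-A_{WLS}\to0$. ∎

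### D. Proof of Theorem 2

Put $G=N_r\|\bar\Gamma\|=\|\mathbb E\bar M\|$ and
$$F=[F_A\ F_B]=\delta_\Theta-\mathcal D=\delta_\Theta\bar MM^{-1}.$$
Since $M\succeq\bar M$, we have $FMF'\preceq\delta_\Theta\bar M\delta_\Theta'$. On (2), this gives
$$\|F_AH^{1/2}\|\le C\|\delta_\Theta\|\sqrt G. \tag{5}$$
In particular, $\|F_A\|\le C\|\delta_\Theta\|\sqrt{G/\lambda_{\min}(H)}$.

Use subscripts $x,u$ for the state and input blocks. The input columns of $FM=\delta_\Theta\bar M$ read
$$F_BM_{uu}=\delta_A\bar M_{xu}+\delta_B\bar M_{uu}-F_AM_{xu}.$$
Orthogonality of martingale differences gives $\mathbb E\|\bar M_{xu}\|_F^2\le npG$ and $\mathbb E\|H^{-1/2}M_{xu}\|_F^2\le np$. On (2), we also have $M_{uu}\succeq cmI$ and $\|\bar M_{uu}\|\le Cm$. Markov's inequality and (5) yield
$$\|F_B\|\le C\|\delta_\Theta\|(1+\sqrt G/m).$$
The theorem follows from $\|\mathcal D\|\le\|\delta_\Theta\|+\|F_A\|+\|F_B\|$ and Lemma 3. ∎

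### E. Proofs of Theorem 3 and Corollary 3

We take $\hat B=\bar B$. The constant in (2) is uniform over auxiliary systems, because $N_r,N_p\ge d+2$. Let $\Pi$ be the spectral projector of $\bar A$ onto $V(\bar A,1)$, and put $L^2=\|\bar\Gamma\|$.

Since $\|\bar A^i\Pi\|\asymp i^{k-1}\rho^i$, Lemma 1 shows that the matrix
$$\sum_{T/2\le i<T}(T-i)\bar A^i\Pi\Pi'\bar A^{i\prime}$$
has trace of order $L^2$. Let $v\in\operatorname{ran}\Pi$ be a unit eigenvector for its largest eigenvalue. For $\tau\ge0$, define
$$A^{(\tau)}=\bar A+\tau\bar A\Pi,\qquad \Gamma^{(\tau)}=\sum_{i<T}(T-i)(A^{(\tau)})^i(A^{(\tau)})^{i\prime}.$$
Using $I\succeq\|\Pi\|^{-2}\Pi\Pi'$ and $(A^{(\tau)})^i\Pi=(1+\tau)^i\bar A^i\Pi$, we get
$$\bar\Gamma\succeq cL^2vv',\qquad \Gamma^{(\tau)}\succeq c(1+\tau)^TL^2vv'. \tag{6}$$
Set $\tau=c_0\epsilon$ for a small constant $c_0$. If the constant $c$ in the theorem is small enough, every admissible weight satisfies $q^2(1+\tau)^T\ge1$.

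*Case 1: $\bar A$ has no stable eigenvalue.* Take $\hat A=A^{(\tau)}=(1+\tau)\bar A$. Then $\|\delta_A\|\le\epsilon$ and $\|\delta_Av\|\ge c\tau$. By (6) and Lemma 5, $\|\mathcal D_B\|\ge c\tau L/T=c\tau\Lambda_T$.

*Case 2: $\bar A$ has a stable eigenvalue.* We also tilt the fast direction slightly toward the stable subspace. Fix a unit vector $y\in\ker\Pi$, and put $\ell=(I-\Pi)'y$ and $b=\Pi'v$. Then
$$\ell'y=1,\qquad \ell'\Pi=0,\qquad b'v=1,\qquad b'y=0 .$$
For a constant $K_0$ to be chosen, set
$$\theta=K_0/\Lambda_T,\qquad S=I+\theta yb',\qquad \hat A=SA^{(\tau)}S^{-1}.$$
Here $S^{-1}=I-\theta yb'$. If $K$ is large compared with $K_0$, then $\theta\le1$ and $\|\delta_A\|\le C(\tau+\theta)\le\epsilon$. By (1), $\hat\Gamma\asymp S\Gamma^{(\tau)}S'$, with constants independent of $K_0$, $\epsilon$ and $T$.

Let $a'=b'\bar A^{-1}\Pi$, with the inverse taken on $\operatorname{ran}\Pi$. Then $\|a\|\le C$, $a'y=0$ and $a'\bar A=b'$. It follows that $a'\hat A=(1+\tau)b'$, so $\delta_A'a=\tau b$.

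In Lemma 4, take $f=\tau\ell/\theta$. It satisfies $(f-\tau b)'S=\tau\ell'/\theta$. The rows $\ell'(A^{(\tau)})^i=\ell'\bar A^i$ decay geometrically, and therefore
$$\Phi_a(f)\le C\tau^2T/\theta^2=C\tau^2L^2/K_0^2 .$$
On the other hand, let $e=\mathcal D_A'a$. By (6) and $Sv=v+\theta y$,
$$\Phi_a(e)\ge cL^2\big(|e'v|^2+|e'v+\theta e'y-\tau|^2\big)\ge\tfrac12cL^2|\theta e'y-\tau|^2 .$$
Lemma 4 now gives $|\theta e'y-\tau|\le C\tau/K_0$. Choose $K_0$ so that the right side is at most $\tau/2$. Then
$$a'\mathcal D_Ay\ge\frac{\tau}{2\theta}=\frac{\tau\Lambda_T}{2K_0}.$$

In both cases $\|\mathcal D\|\ge c\epsilon\Lambda_T\ge cK$. By Lemma 3, $\|\mathcal N\|$ is at most half of this bound once $K$ is large. This proves Theorem 3.

For Corollary 3, the table in Remark 2 shows that $\Lambda_T$ is bounded exactly when $\rho(\bar A)<1$, or when all eigenvalues have modulus one and all Jordan blocks have size one. The latter condition says that $\bar A$ is similar to an orthogonal matrix. In these cases Theorem 2 gives consistency. In all other cases $\Lambda_T\to\infty$, and Theorem 3 with $\epsilon=\Lambda_T^{-1/2}$ and $\delta=1/2$ gives a sequence along which consistency fails. ∎
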